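\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\MCBI}{\textsc{MCBI}\xspace}
\newcommand{\MMCBI}{\textsc{max-MCBI}\xspace}
\newcommand{\Minor}{\textsc{Minor}\xspace}
\newcommand{\Rooted}{\textsc{Rooted Minor}\xspace}
\newcommand{\Link}{\textsc{Linkage}\xspace}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Minimum Cycle Bases Intersection with Few Varying Edges and Binary Matroid Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Given graphs on a common vertex set, \MMCBI asks for one minimum cycle basis per graph with as many common cycles as possible. Aboulfath et al.\ proved it NP-hard and suggested that it may become tractable when the graphs differ in few edges. We show that this question leads exactly to minor testing in binary matroids. Let $d$ be the number of edges lying in some but not all of the graphs, $\Delta$ the maximum degree, and $\gamma$ the largest length of a cycle in a minimum basis. Then \MMCBI is polynomial for all fixed $d,\Delta,\gamma$ if and only if every fixed minor can be tested in polynomial time in binary matroids. Parameterized by $d+\Delta+\gamma$, it is equivalent to rooted minor testing, which contains the Disjoint Paths problem. The main step is a fixed-parameter Turing reduction from rooted to unrooted minor testing in binary matroids. If either $\Delta$ or $\gamma$ is unbounded, \MMCBI is NP-hard for $d=3$. If the common edges form a planar graph, it is fixed-parameter tractable in $d+\Delta+\gamma$.
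\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation of a molecule produces a sequence of graphs $G_1,\dots,G_k$ on the same atoms. Most bonds are present throughout, while a few hydrogen bonds form and break. The rings of each graph are usually described by a minimum cycle basis, which is easy to compute~\cite{Horton} but is not unique. To measure how much of the ring structure is conserved, Aboulfath, Watel, Weisser, Mautor and Barth~\cite{AWWMB} introduced \MMCBI, in which the $k$ bases are chosen so as to share as many cycles as possible.

They showed that this is a matroid intersection problem, polynomial for $k=2$ and NP-hard for $k=3$. They also classified it by the maximum degree $\Delta$ and by the length $\gamma$ of the longest cycle in a minimum basis, and found that hardness begins at $\Delta=3$, $\gamma=5$. These parameters therefore do not help for molecules. Their paper ends with the suggestion that a small edit distance between the graphs might.

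A bound on the distance between any two graphs is not enough, since one reduction of~\cite{AWWMB} uses many graphs at pairwise distance at most $10$. We consider instead the number $d$ of \emph{varying edges}, those lying in some but not all of the graphs. Bounding $d$ is the same as bounding both the pairwise distances and the number of distinct graphs.

\textbf{Our contributions.}
When $d$, $\Delta$ and $\gamma$ are all bounded, only boundedly many short cycles meet a varying edge, and one might expect a local algorithm. We prove that the problem is instead equivalent to a central algorithmic problem of matroid theory. Our main result, Theorem~\ref{thm:main}, states that \MMCBI is polynomial for all fixed $d,\Delta,\gamma$ if and only if every fixed minor can be tested in polynomial time in binary matroids. It also states that \MMCBI, parameterized by $d+\Delta+\gamma$, is equivalent to the rooted version of minor testing. In particular, an algorithm for it also solves the Disjoint Paths problem of Robertson and Seymour~\cite{RS}.

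The equivalence rests on a statement about matroids alone: in binary matroids, rooted minor testing reduces to unrooted minor testing in fixed-parameter time (Theorem~\ref{thm:rooted}). We also show that none of the three bounds can be dropped. Finally, we give a fixed-parameter (FPT) algorithm when the graph $H$ of common edges is planar, as most molecular skeletons are. Table~\ref{tab:results} lists the results.

\begin{table}[ht]
\centering
\caption{Complexity of \MMCBI. A number is an upper bound, a cross marks a parameter, and an empty cell means no restriction. The problems \Minor and \Rooted concern binary matroids and are defined in Section~\ref{sec:def}.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{cccc|l|l}
\toprule
$d$ & $\Delta$ & $\gamma$ & $H$ & \MMCBI & \\
\midrule
$\times$ & $\times$ & $\times$ & & FPT-reduces to \Minor & Theorem~\ref{thm:main}\\
$\times$ & $\times$ & $\times$ & & FPT-equivalent to \Rooted & Theorem~\ref{thm:main}\\
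$\times$ & 3 & 400 & & FPT-equivalent to \Rooted & Theorem~\ref{thm:main}\\
\midrule
3 & 3 & & & NP-hard & Theorem~\ref{thm:np}\\
3 & & 900 & & NP-hard & Theorem~\ref{thm:np}\\
 & 3 & 5 & & NP-hard & \cite{AWWMB}\\
\midrule
2 & & & & P & Theorem~\ref{thm:two}\\
$\times$ & $\times$ & $\times$ & planar & FPT & Theorem~\ref{thm:planar}\\
\bottomrule
\end{tabular}
\end{table}

Polynomial-time minor testing over finite fields is one of the goals of the Matroid Minors Project of Geelen, Gerards and Whittle~\cite{GGW06}, who have announced it among the results of that project (see~\cite{GGW14}). To our knowledge their proof has not been published, and none of our theorems uses it. Combined with Theorem~\ref{thm:main}, it makes \MMCBI polynomial for all fixed $d,\Delta,\gamma$. We do not prove that consequence independently. Minor testing is known to be FPT for bounded branch-width~\cite{Hli05,Hli06}. Related rooted problems are FPT in special classes: finding a circuit through prescribed elements of a regular matroid~\cite{FGLS}, and testing vertex-minors of circle graphs with prescribed apices~\cite{BGMMW}. For general matroids, the lack of an analogue of the two-linkage theorem is noted in~\cite{GGW26}.

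Section~\ref{sec:def} puts all the problems in linear-algebraic form. Section~\ref{sec:up} reduces \MMCBI to minor testing. Section~\ref{sec:hard} gives the converse reduction and the NP-hardness results. Section~\ref{sec:cases} treats the cases where $d\le2$ or $H$ is planar.

\section{Formal Definitions}
\label{sec:def}

Graphs are simple and vector spaces are over $\F$. As in~\cite{AWWMB}, a \emph{cycle} is an edge set with all degrees even, and its \emph{weight} is its number of edges. It is \emph{elementary} if it is connected and $2$-regular. We write $Z(G)$ for the cycle space of $G$, and $Z_l(G)$ for the span of the cycles of weight at most $l$. A \emph{minimum cycle basis} is a basis of $Z(G)$ of least total weight. Its cycles are elementary.

\begin{problem}[\MMCBI]
Given graphs $G_1,\dots,G_k$ on the same vertices, let $H=\bigcap_i G_i$. A set of cycles of $H$ is \emph{feasible} if, for each $i$, it is contained in a minimum cycle basis of $G_i$. Find a largest feasible set.
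\end{problem}

The decision version \MCBI asks whether some feasible set has size at least $K$. The parameters $\Delta$ and $\gamma$ are maxima over all the $G_i$. We discard repeated graphs, so $k\le 2^d$.

The next lemma, which is essentially Lemmas~6 and~7 of~\cite{AWWMB}, shows that each weight can be optimized separately. Its proof is in Appendix~\ref{app}.

\begin{lemma}
\label{lem:layers}
A set $B$ of cycles of $G$ lies in a minimum cycle basis if and only if, for every $l$, the cycles of $B$ of weight $l$ are linearly independent modulo $Z_{l-1}(G)$.
\end{lemma}

A binary matroid $M(E)$ is given by a finite family $E$ of vectors, with repetitions allowed. We write $\spn X$ for the span of $X$. To \emph{contract} $X\subseteq E$ is to remove $X$ and pass to the quotient by $\spn X$. A \emph{minor} is obtained by contractions and deletions. We refer to~\cite{Oxley} for other matroid terms.

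\begin{problem}[\Minor and \Rooted]
The input consists of binary matroids $M$ and $N$, and the parameter is the number of elements of $N$. \Minor asks whether $N$ is isomorphic to a minor of $M$. In \Rooted, the ground set of $N$ is a set $T$ of elements of $M$, and we ask whether $N$ is equal to a minor of $M$.
\end{problem}

We work with the following form of the rooted problem. Given a subspace $W$, we say that $X\subseteq E$ \emph{reaches} the subspace $\spn X\cap W$.

\begin{problem}[\Link]
Given a family $E$ of vectors and subspaces $W'\subseteq W$, decide whether some $X\subseteq E$ reaches $W'$. The parameter is $t=\dim W$.
\end{problem}

Such a set $X$ can be found from the decision problem, by deleting elements as long as the answer stays positive.

\begin{lemma}
\label{lem:same}
\Link and \Rooted are equivalent under FPT many-one reductions.
\end{lemma}
\begin{proof}
Let $M=M(E\sqcup T)$ and $W=\spn T$. Contracting $X\subseteq E$ and deleting the rest of $E$ gives the matroid of $T$ modulo $\spn X\cap W$. This matroid in turn determines $\spn X\cap W$, which is spanned by the sums of its circuits. So at most one subspace $W'$ yields a given $N$, and we can compute it. Conversely, given $W'\subseteq W$, take a basis $T$ of $W$ and let $N$ be the matroid of $T$ modulo $W'$. \qed
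\end{proof}

For example, let $E$ consist of the incidence vectors of the edges of a graph with distinct terminals $s_1,t_1,\dots,s_p,t_p$. Let $W$ be the space of even sets of terminals, and let $W'$ be spanned by the pairs $\{s_j,t_j\}$. Then $X$ reaches $W'$ exactly when its components partition the terminals into these pairs. Thus \Link contains Disjoint Paths.

Given subspaces $U_1,\dots,U_k$, call $X\subseteq E$ \emph{free} if it is linearly independent modulo each $U_i$.

\begin{lemma}
\label{lem:free}
Let $U_1,\dots,U_k\subseteq W$, and let $r$ be the rank of $E$ modulo $W$. The largest size of a free set is
\[
r+\max\{\dim W' : W' \text{ is reachable and } W'\cap U_i=0 \text{ for all } i\}.
\]
\end{lemma}
\begin{proof}
A set $X$ is free exactly when it is independent and the subspace $W'$ that it reaches meets every $U_i$ trivially. Its size is then $\dim W'$ plus its rank modulo $W$, which gives the upper bound. Conversely, take an independent set $X$ reaching $W'$, and add elements outside $\spn X+W$ while there are any. This keeps $X$ independent, does not change $\spn X\cap W$, and ends with $|X|=r+\dim W'$. \qed
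\end{proof}

We need two classical tools, both proved in Appendix~\ref{app}. The first is the binary case of Szemer\'edi's cube lemma~\cite{Sze}. The second is a form of Tutte's linking theorem~\cite{Tutte}.

\begin{lemma}
\label{lem:cube}
There is a computable function $n_0(\delta,s)$ such that, for $n\ge n_0(\delta,s)$, every subset of $\F^n$ of density at least $\delta>0$ contains an affine subspace of dimension~$s$.
\end{lemma}

\begin{lemma}
\label{lem:tutte}
Let $S,T$ be subspaces and $F$ a finite family of vectors. Suppose that $\dim\big((S+\spn Y)\cap(T+\spn{F\setminus Y})\big)\ge\kappa$ for all $Y\subseteq F$. Then some $Y\subseteq F$ satisfies $\spn Y\cap T=0$ and $\dim\big((S+\spn Y)\cap T\big)\ge\kappa$.
\end{lemma}

\section{From \MMCBI to Minor Testing}
\label{sec:up}

\begin{theorem}
\label{thm:tolink}
\MMCBI, parameterized by $d+\Delta+\gamma$, has an FPT Turing reduction to \Link.
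\end{theorem}
\begin{proof}
Fix $l\le\gamma$ and work modulo $Z_{l-1}(H)$. Let $E_l$ be the family of elementary cycles of $H$ of weight $l$. At most $\Delta^\gamma$ of them pass through each vertex, so we can list them. Let $U_i=Z_{l-1}(G_i)/Z_{l-1}(H)$ and $W=\sum_iU_i$. By Lemma~\ref{lem:layers}, an optimal solution is obtained by taking a largest free subset of $E_l$ for each $l$.

The space $U_i$ is spanned by the elementary cycles of $G_i$ of weight less than $l$ that contain a varying edge. Hence $\dim W\le 2^d d\Delta^\gamma$. We test every subspace of $W$ for reachability, and build a largest free set as in Lemma~\ref{lem:free}. \qed
\end{proof}

It remains to solve \Link with an oracle that ignores roots. Let $\mathcal P_s$ be the projective geometry formed by the nonzero vectors of $\F^s$. A \emph{model} of $\mathcal P_s$ in $E$ is a pair of disjoint sets $C,P\subseteq E$ such that, modulo $\spn C$, the set $P$ lists the nonzero vectors of an $s$-dimensional space once each. A model exists exactly when $M(E)$ has a $\mathcal P_s$-minor.

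We first show that a large model contains an element that can be deleted. This parallels the case of a large clique minor in~\cite{RS}. The use of a maximal set of least connectivity comes from the theory of matroid tangles~\cite{GGW09,GN}.

\begin{lemma}
\label{lem:irrelevant}
For every $t\ge1$ there is a computable $s=s(t)$ with the following property. Given $E$, a subspace $W$ of dimension $t$ and a model $(C,P)$ of $\mathcal P_s$, one can find in FPT time an element $e$ such that the subsets of $E$ and of $E-e$ reach the same subspaces of $W$.
\end{lemma}
\begin{proof}
Choose $s\ge t+3$ with $s>n_0(2^{-t-1},2t)$. For $A\subseteq E$, let
\begin{align*}
\lambda(A)&=\dim\big((W+\spn A)\cap\spn{E\setminus A}\big)\\
&=\dim(W+\spn A)+\dim\spn{E\setminus A}-\dim(W+\spn E).
\end{align*}
This function is submodular. Call $A$ \emph{small} if $|A\cap P|<2^t$. Let $\kappa$ be the minimum of $\lambda$ over small sets, so that $\kappa\le\lambda(\emptyset)\le t$.

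For a minor $E'$ of $E$ we define $\lambda'$ in the same way, using the image of $W$. Suppose that $E''$ is obtained from $E'$ by deleting or contracting $x$. Then, for $A\subseteq E''$,
\begin{equation}
\label{eq:step}
\lambda''(A)\le\min\{\lambda'(A),\lambda'(A+x)\}
\quad\text{and}\quad
\lambda'(A+x)\le\lambda''(A)+1.
\end{equation}
Both inequalities hold because adding a vector to one of two subspaces raises the dimension of their intersection by $0$ or $1$. Call a minor \emph{admissible} if it is obtained by contracting elements of $C$ and deleting elements outside $C$, at most one of which is in $P$.

\smallskip
\emph{Claim 1. If $E'$ is admissible and $\lambda'(A)\le t$, then $A$ or $E'\setminus A$ is small.}

Let $Q$, $Q_1$ and $Q_2$ be the spans of $P$, $A\cap P$ and $(E'\setminus A)\cap P$ modulo $\spn C$. By~\eqref{eq:step}, $\dim(Q_1\cap Q_2)\le t$. The set $Q_1\cup Q_2$ misses at most one vector of $Q$, whereas two proper subspaces miss at least a quarter of $Q$. So one of $Q_1,Q_2$ equals $Q$, and the other has dimension at most $t$. This proves the claim. Since $s\ge t+3$, it follows that $A$ is small whenever $\lambda'(A)\le t$ and $|A\cap P|\le 2^{t+1}$.

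\smallskip
Call an admissible minor \emph{good} if the minimum of $\lambda'$ over its small sets is still $\kappa$. The small sets attaining it are \emph{tight}. If $A_1$ and $A_2$ are tight, then $\lambda'(A_1\cap A_2)\ge\kappa$, so $\lambda'(A_1\cup A_2)\le\kappa$. By Claim~1, $A_1\cup A_2$ is tight. Hence a good minor has a largest tight set, which we call its \emph{core}.

\smallskip
\emph{Claim 2. Let $E'$ be good, with core $A'$. If deleting or contracting $x\notin A'$ gives an admissible minor $E''$, then $E''$ is good and its core contains $A'$.}

Suppose that a small set $A\subseteq E''$ has $\lambda''(A)<\kappa$. By~\eqref{eq:step}, $\lambda'(A+x)\le\kappa$. By Claim~1, $A+x$ is tight in $E'$, which contradicts $x\notin A'$. As $\lambda''(A')\le\lambda'(A')=\kappa$, the claim follows.

\smallskip
From now on, let $A$ be the core of $E$. Put $B=E\setminus A$ and $S=(W+\spn A)\cap\spn B$, so that $\dim S=\kappa$. Let $e$ be any element of $P\cap B$. To find one, we minimize $\lambda$ over the sets whose intersection with $P$ is $P_0$, for each small $P_0\subseteq P$. Each minimization is the dual of a matroid intersection problem, and takes polynomial time~\cite{Edmonds}. The union of the sets $P_0$ attaining $\kappa$ is $A\cap P$.

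\smallskip
\emph{Claim 3. Every subspace $S'$ of $S$ equals $\spn Y\cap S$ for some $Y\subseteq B-e$.}

Delete $e$. Then, while some element lies outside both $P$ and the current core, contract it if it is in $C$ and delete it otherwise. By Claim~2 we end with a good minor $E'$, whose core $A'$ contains $A$ and satisfies $B':=E'\setminus A'\subseteq P$. The set $C'$ of contracted elements lies in $B-e$. We now work modulo $\spn{C'}$.

The set $B'$ consists of at least $2^s-2-2^t\ge2^{s-1}$ distinct vectors. Since $C\setminus C'\subseteq A'$, the space $\spn{B'}$ meets $\spn{C\setminus C'}$ in dimension at most $\kappa$. Thus $s-1\le\dim\spn{B'}\le s+t$. By Lemma~\ref{lem:cube}, $B'$ contains an affine subspace $R$ of dimension $2t$.

Let $F=E'\setminus(A\cup R)$ and $Y\subseteq F$. The complement of $A\cup Y$ contains $R$, so it is not small. By Claim~1, either $A\cup Y$ is small or $\lambda'(A\cup Y)>t$. In both cases $\lambda'(A\cup Y)\ge\kappa$. As $C'$, $F$ and $R$ lie in $B$, and $W+\spn A$ meets $\spn B$ in $S$, this inequality reads
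\[
\dim\big((S+\spn Y)\cap(\spn R+\spn{F\setminus Y})\big)\ge\kappa
\qquad\text{modulo }\spn{C'}.
\]
Let $Y_0$ be the set given by Lemma~\ref{lem:tutte}, and contract it as well. The space $\spn R$ embeds in the new quotient, where it meets the image of $S$ in dimension at least $\kappa=\dim S$. So $S$ also embeds, and its image lies in $\spn R$. We identify $S$ with that image.

Let $w_1,w_2,\dots$ be a basis of $S'$. Each $w_j$ lies in $R$ or in the direction space of $R$. In the first case, select $w_j$. Otherwise, choose $r_j\in R$ outside the span of $S$ and of the earlier vectors $r_i$, and select $r_j$ and $r_j+w_j\in R$. This is possible because that span has at most $2^{2t-1}<|R|$ vectors. The selected set $Y_1$ has the same span as $S'$ together with the $r_j$, and the $r_j$ are independent modulo $S$. Hence $\spn{Y_1}\cap S=S'$ in the quotient. Since $S$ embeds there, $Y=C'\cup Y_0\cup Y_1$ proves the claim.

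\smallskip
Finally, let $X\subseteq E$ and $S'=\spn{X\cap B}\cap S$. If $w\in W$ is a sum $a+b$ with $a\in\spn{X\cap A}$ and $b\in\spn{X\cap B}$, then $b\in S$. Therefore
\[
\spn X\cap W=(\spn{X\cap A}+S')\cap W.
\]
So replacing $X\cap B$ by the set $Y$ of Claim~3 avoids $e$ and reaches the same subspace. \qed
\end{proof}

When no large model exists, we can mark the roots with even larger geometries, much as one marks the roots of a graph with large cliques.

\begin{lemma}
\label{lem:force}
Let $(E,W,W')$ be an instance of \Link with $W'\ne W$, such that $M(E)$ has no $\mathcal P_s$-minor. One can construct a family $F$, of size bounded by a computable function of $s$ and $t$, and a binary matroid $N$ on $F$, such that $W'$ is reachable if and only if $M(E\sqcup F)$ has a minor isomorphic to $N$.
\end{lemma}
\begin{proof}
Let $V$ be the ambient space and $\Omega=W\setminus W'$. Note that $\Omega$ spans $W$. Choose $h\ge2t+3$ with $h-2\ge n_0(2^{-t-2},s)$. For each $w\in\Omega$, add $h-1$ new coordinates, and let $S_w$ be the $h$-dimensional space spanned by their unit vectors and $w$. Let $F$ consist of the nonzero vectors of all the $S_w$, so that $\spn F\cap V=W$. Let $N$ be the matroid of $F$ modulo $W'$.

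If $X$ reaches $W'$, then contracting $X$ and deleting the rest of $E$ gives $N$.

Conversely, suppose that a copy of $N$ appears after contracting $X\subseteq E$ and $Y\subseteq F$. Let $\pi$ be the quotient map by $\spn{X\cup Y}$. An isomorphism preserves ranks. So the quotient has $h$-dimensional subspaces $T_w$, for $w\in\Omega$, such that:
\begin{itemize}
\item every nonzero vector of $T_w$ lies in $\pi(E\cup F)$;
\item any two of them meet in dimension at most $1$;
\item their sum has dimension $\dim\spn F-\dim W'$.
\end{itemize}

We claim that $\pi(E)$ covers less than a quarter of $T_w$. Since $\spn Y\cap V\subseteq W$, the map induced by $\pi$ on $V/\spn X$ has a kernel of dimension at most $t$. The preimage of $T_w$ in $V/\spn X$ thus has dimension at most $h+t$. If the claim failed, this preimage would contain $2^{h-2}$ distinct images of elements of $E$. By Lemma~\ref{lem:cube}, these would include an affine subspace of dimension $s$. Either it is linear, or it becomes linear of the same dimension when one of its points is contracted. Both cases give a $\mathcal P_s$-minor of $M(E)$, a contradiction.

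So the at most $2^t$ spaces $\pi(S_u)$ cover more than three quarters of $T_w$. One of them, say $\pi(S_{\sigma(w)})$, meets $T_w$ in dimension at least $h-t$. It then meets every other $T_{w'}$ in dimension at most $t+1<h-t$. Hence $\sigma$ is injective, and so it is a permutation of $\Omega$.

It follows that the spaces $\pi(S_u)$ with $u\ne\sigma(w)$ cover at most $2^t\cdot2^{t+1}\le2^h/4$ vectors of $T_w$. So $\pi(S_{\sigma(w)})$ contains more than half of $T_w$, and must equal $T_w$. Thus $\pi$ is injective on every $S_u$. This forces $Y=\emptyset$. It also shows that $L=\spn X\cap W=\spn X\cap\spn F$ avoids $\Omega$, that is, $L\subseteq W'$. Finally, $\sum_wT_w=\pi(\spn F)$ has dimension $\dim\spn F-\dim L$. Hence $L=W'$. \qed
\end{proof}

\begin{theorem}
\label{thm:rooted}
\Link, and hence \Rooted, has an FPT Turing reduction to \Minor. For some computable function $g$, each query $(M,N)$ on the instance $(E,W,W')$ has the following form: $N$ has at most $g(t)$ elements, and $M$ becomes a minor of $M(E)$ after deleting at most $g(t)$ elements.
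\end{theorem}
\begin{proof}
If $W'=W$, we only check that $W\subseteq\spn E$. Otherwise let $s=s(t)$, and ask whether $M(E)$ has a $\mathcal P_s$-minor. If it has one, we find a model by deleting and contracting elements as long as the answer stays positive. We then delete from $E$ the element given by Lemma~\ref{lem:irrelevant}, and start again. After at most $|E|$ rounds there is no $\mathcal P_s$-minor, and Lemma~\ref{lem:force} decides the instance with one more query. \qed
\end{proof}

\section{Hardness of \MCBI with Few Varying Edges}
\label{sec:hard}

One construction gives all our hardness results. Its input is a family $E=(v_1,\dots,v_m)$ spanning $\F^\rho$, and nonempty families $R_1,\dots,R_k$ of vectors of $\F^\rho$. Put $U_i=\spn{R_i}$. List the vectors of $R_1$, then those of $R_2$, and so on, as $v_{m+1},\dots,v_J$. Let $a\ge20$ be a multiple of $10$, and let $l=20a$.

We build a graph $H$ in which the cycles of weight $l$ represent $E$, and an edge $e_i$ whose insertion takes the quotient by $U_i$. The rings below extend the procedure CONN of~\cite{AWWMB}. The underlying grid serves to keep $\gamma$ bounded. Edges carry labels in $\F^\rho$, which are zero unless stated otherwise. The label $\varphi(c)$ of an edge set or walk $c$ is the sum of the labels of its edges. A closed walk also stands for its edge set modulo $2$.

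\smallskip\noindent\textbf{The ground.}
For each \emph{site} $(p,j)$ with $1\le p\le\rho$ and $1\le j\le J$, take a path on eight vertices. Join any two sites adjacent in the $\rho\times J$ grid by an edge. Use the first four vertices of each site for these edges, each at most once. The resulting graph $\Gamma$ contracts to the grid, and $Z(\Gamma)$ is spanned by cycles of weight at most $32$.

\smallskip\noindent\textbf{The handles.}
At each site, join vertices $5$ and $6$ by a new path $x_{p,j}$, and vertices $7$ and $8$ by a new path $y_{p,j}$. These \emph{handles} have length $l$, except that $y_{\rho,j}$ has length $l-1$ for $j\le m$. Such a shorter handle and the edge joining its ends form a cycle $c_j$ of weight $l$.

One edge of $x_{p,j}$ is labelled by the $p$-th unit vector. One edge of $y_{p,j}$ is labelled by $v_j$ with its coordinates beyond $p$ set to zero. In particular, $\varphi(c_j)=v_j$. The ground and the handles form the \emph{base} $\Lambda$.

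\smallskip\noindent\textbf{The walks.}
The labels sum to zero on each of the following sets of handles:
\begin{itemize}
\item $x_{p,j}$ and $x_{p,j-1}$, for $j>1$;
\item $y_{p,j}$, with $y_{p-1,j}$ if $p>1$, and with $x_{p,j}$ if the $p$-th coordinate of $v_j$ is $1$.
\end{itemize}
For each set, choose a closed \emph{relation walk} that traverses these handles once each, with at most $15$ ground edges between consecutive handles. The quotient $Z(\Lambda)/Z(\Gamma)$ has a basis indexed by the handles. The relations express every handle in terms of the $x_{p,1}$, whose labels are independent. Hence the kernel of $\varphi$ on $Z(\Lambda)$ is spanned by $Z(\Gamma)$ and the relation walks.

For $j>m$, the \emph{test walk} of $v_j$ consists of $y_{\rho,j}$ and the edge joining its ends. Its label is $v_j$.

\smallskip\noindent\textbf{The rings.}
Each handle lies on at most three walks, to which we give distinct offsets $o\in\{0,1,2\}$. The \emph{anchors} of a walk on this handle are the eleven vertices at distance $a/2+19ah/10+o$ from a fixed end, for $0\le h\le10$. Thus no vertex is an anchor of two walks. The $q\le33$ anchors of a walk cut it into $q$ pieces, each of length at most $\max\{19a/10,\,a+19\}\le2a$.

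For each walk, add a new cycle, its \emph{ring}, made of $q$ \emph{arcs} of length $2a$. Join the ends of the arcs to the anchors, in cyclic order, by paths of length $7a$ called \emph{rungs}. One edge of each arc receives the label of the corresponding piece. A piece, its arc and their two rungs form a \emph{face}, which has label $0$ and weight at most $18a$.

\smallskip\noindent\textbf{The caps.}
For each relation walk, add a new cycle on $q$ vertices, its \emph{cap}. Join these vertices, in cyclic order, to the midpoints of the arcs by rungs of length $7a$. This creates $q$ more faces, of weight $16a+1$. Label the edges of the cap so that these faces have label $0$. The cap then has the same label as the ring, namely $0$. Let $H_0$ be the graph built so far.

\smallskip\noindent\textbf{The poles.}
For each $i\le k$, add two vertices, the \emph{poles} of $R_i$. The ring of a test walk has length $22a$. For each vector of $R_i$, choose two antipodal vertices of degree $2$ on its ring. Join one to each pole of $R_i$ by a path of length $4a$, called a \emph{leg}. This completes $H$, which is connected. Let $e_i$ be a new edge between the poles of $R_i$, and let $G_i=H+e_i$ (Figure~\ref{fig:gadget}).

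Only the poles can have degree more than $3$. In the \emph{split version}, we take $a=20J$ and replace each pole by a path with one vertex per leg. The edge $e_i$ then joins an end of one path to an end of the other, and every $G_i$ has maximum degree $3$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[very thick] (0,0) circle (1.7);
\draw (0,0) circle (1.1);
\draw (0,0) circle (0.45);
\foreach \x in {0,60,...,300}{
  \draw (\x:1.7)--(\x:1.1);
  \draw (\x+30:1.1)--(\x+30:0.45);}
\node at (0,0) {\scriptsize cap};
\node at (0,-2.1) {(a) relation walk};
\begin{scope}[xshift=5.5cm]
\draw[very thick] (0,0) circle (1.7);
\draw (0,0) circle (1.1);
\foreach \x in {30,90,...,330}{\draw (\x:1.7)--(\x:1.1);}
\draw (-1.1,0)--(-0.35,0) (0.35,0)--(1.1,0);
\draw[dashed] (-0.35,0)--node[above]{$e_i$}(0.35,0);
\fill (-0.35,0) circle (2pt) (0.35,0) circle (2pt);
\node at (0,-2.1) {(b) test walk};
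\end{scope}
\end{tikzpicture}
\caption{A walk of the base (thick) with its rungs and ring. Only some rungs are drawn.}
\label{fig:gadget}
\end{figure}

\begin{lemma}
\label{lem:construction}
Let $Z^\circ$ be the kernel of $\varphi$ on $Z(H_0)$. In both versions:
\begin{enumerate}
\item[(i)] $Z_{18a}(H)=Z_{l-1}(H)=Z^\circ$ and $Z_l(H)=Z(H_0)$;
\item[(ii)] the least weight of a cycle of $G_i$ containing $e_i$ lies strictly between $19a$ and $l$;
\item[(iii)] a set of cycles of $H$ of weight $l$ is independent modulo $Z_{l-1}(G_i)$ if and only if it consists of cycles $c_j$ whose labels are independent modulo $U_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding a ring or a cap with its rungs raises the dimension of the cycle space by $q$, and each of the $q$ new faces has an edge of its own. So $Z(H_0)$ is spanned by $Z(\Lambda)$ and the faces. Each relation walk is the sum of its faces and its cap. Hence $Z^\circ$ is spanned by $Z(\Gamma)$, the faces and the caps, and $Z^\circ\subseteq Z_{18a}(H)$.

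Let $c$ be an elementary cycle of $H_0$ of weight at most $l$. It uses an even number of the rungs between any given ring and the base, and likewise between any ring and its cap. Four rungs have length $28a>l$, so there are three cases.
\begin{itemize}
\item The cycle $c$ uses no rung. Rings are longer than $l$, so $c$ is a cap, a cycle of $\Gamma$, or a cycle of $\Lambda$ containing a handle. In the first two cases $\varphi(c)=0$. In the last one, $c$ is some $c_j$.
\item It uses two rungs of a cap. Then it is a sum of faces around this cap and possibly the cap itself, so $\varphi(c)=0$.
\item It uses two rungs between a ring and the base. Remove them, and replace each arc of $c$ by its piece. We get a closed walk of $\Lambda$ with the same label and length at most $6a$. It is too short to contain a handle, so $\varphi(c)=0$.
\end{itemize}
Thus the $c_j$ are the only cycles of $H_0$ of weight at most $l$ that can lie outside $Z^\circ$.

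Now let $c$ be an elementary cycle of $G_i$ of weight at most $l$ that is not in $H_0$. It uses at least two legs. If it used a rung, it would use at least two, and its weight would be at least $8a+14a>l$. So it enters every ring that it meets by one leg and leaves by the other, at a cost of $19a$. It therefore meets exactly one ring and closes up through $e_i$. In particular $c$ is not a cycle of $H$, and its ring belongs to $R_i$. Since $E$ spans $\F^\rho$, this completes the proof of~(i).

Each ring of $R_i$ gives exactly two such cycles, one for each half. Their weight is $19a+1$, plus at most $2J-2$ in the split version. This proves~(ii). The sum of the two cycles is the ring. A combination of such cycles contains no leg only if it takes both or neither for every ring. Hence $Z_{l-1}(G_i)\cap Z(H_0)$ is spanned by $Z^\circ$ and the rings of $R_i$. It is therefore the set of cycles of $H_0$ with label in $U_i$, which proves~(iii). \qed
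\end{proof}

\begin{theorem}
\label{thm:fromlink}
\Link has an FPT many-one reduction to \MCBI with $d\le2^t$, $\Delta=3$ and $\gamma\le400$. In the instances produced, $H$ is connected and each graph has at most one edge outside $H$.
\end{theorem}
\begin{proof}
If $W'\not\subseteq\spn E$, the answer is negative. Otherwise we replace $W$ by $W\cap\spn E$ and identify $\spn E$ with $\F^\rho$. If now $W'=0$ or $W'=W$, the answer is positive. So we may assume that $|W\setminus W'|\ge2$.

Apply the construction with $a=20$ and one family $R_i=\{w\}$ for each $w\in W\setminus W'$. Then $\bigcap_iG_i=H$, $d\le2^t$ and $\Delta=3$. The legs are pendant paths of $H$, so $Z(H)=Z(H_0)=Z_l(H)$. With Lemma~\ref{lem:construction}(ii), this gives $Z(G_i)=Z_l(G_i)$. Hence $\gamma\le l=400$.

We compute the optimum with Lemma~\ref{lem:layers}. For $l'\le18a$ we have $Z_{l'}(G_i)=Z_{l'}(H)$. So the weights below $l$ contribute exactly $\dim Z^\circ=\dim Z(H)-\rho$. By Lemmas~\ref{lem:construction}(iii) and~\ref{lem:free}, the weight $l$ contributes $\rho-\dim W$, plus the largest dimension of a reachable subspace contained in $W'$. Therefore $W'$ is reachable if and only if the optimum is at least $K=\dim Z(H)-\dim W+\dim W'$. \qed
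\end{proof}

Our main result follows.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item[(i)] \MMCBI, parameterized by $d+\Delta+\gamma$, is equivalent to \Rooted under FPT Turing reductions. This remains true when it is restricted to $\Delta=3$ and $\gamma\le400$.
\item[(ii)] With the same parameter, \MMCBI has an FPT Turing reduction to \Minor.
\item[(iii)] \MMCBI is polynomial for all fixed $d$, $\Delta$ and $\gamma$ if and only if \Minor is polynomial for every fixed $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) follows from Lemma~\ref{lem:same} and Theorems~\ref{thm:tolink} and~\ref{thm:fromlink}. Part~(ii) follows from Theorems~\ref{thm:tolink} and~\ref{thm:rooted}.

For fixed $d,\Delta,\gamma$, the reduction in~(ii) involves only finitely many matroids $N$. This gives one direction of~(iii). For the other, Theorem~\ref{thm:fromlink} makes \Rooted polynomial for every fixed number of roots. We then test for an $N$-minor by trying the polynomially many injections of the elements of $N$ into those of $M$. \qed
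\end{proof}

The same construction shows that both $\Delta$ and $\gamma$ must be bounded.

\begin{theorem}
\label{thm:np}
Finding an optimal solution of \MMCBI is NP-hard when $k=d=3$ and $\Delta=3$. It is also NP-hard when $k=d=3$ and $\gamma\le900$.
\end{theorem}
\begin{proof}
We reduce from 3-Dimensional Matching~\cite{Karp}. Let $E$ contain one unit vector $v_\tau$ for each triple $\tau$. For $i\le3$, let $R_i$ consist of the zero vector and the sums $v_\tau+v_{\tau'}$ over triples with the same $i$-th coordinate. The free sets are then the matchings. By Lemmas~\ref{lem:layers} and~\ref{lem:construction}(iii), the cycles of weight $l$ in any optimal solution give a maximum matching. The split version has $\Delta=3$, which proves the first statement.

For the second, take $a=20$ and do not split the poles. Two consecutive legs of a pole lead to the rings of adjacent sites. Closing them up through the ground gives a cycle of weight at most $2(4a+a+7a+10a)+15=895$. These cycles, together with $Z(H_0)=Z_l(H)$ and a shortest cycle through $e_i$, span $Z(G_i)$. Hence $\gamma\le900$. \qed
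\end{proof}

\section{Cases $d\le2$, and $H$ Planar}
\label{sec:cases}

\begin{theorem}
\label{thm:two}
\MMCBI is polynomial when $d\le2$.
\end{theorem}
\begin{proof}
If $G_i\subseteq G_j$, then by Lemma~\ref{lem:layers} the constraint of $G_j$ implies that of $G_i$. So if some $G_j$ contains all the varying edges, the instance is equivalent to $(H,G_j)$. Otherwise there are two varying edges $e$ and $f$, and it is equivalent to $(H+e,H+f)$. The case of two graphs is polynomial by~\cite[Theorem~2]{AWWMB}. \qed
\end{proof}

For planar $H$, we show that all our minor tests take place in matroids of bounded branch-width. Recall that a branch decomposition of $M(E)$ is a subcubic tree whose leaves are the elements of $E$. Up to an additive convention, the width of a tree edge is the dimension of the intersection of the spans of its two sides. The branch-width is the least possible maximum width.

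The proof uses the duality between planar minimum cycle bases and minimum cuts~\cite{HM}. The uncrossing is of the kind that underlies cactus representations of cuts~\cite{DV}.

\begin{lemma}
\label{lem:bw}
Let $H$ be planar with maximum degree at most $\Delta$, and let $b=l\Delta^l$. The matroid of the cycles of weight $l$ modulo $Z_{l-1}(H)$ has branch-width $O(b^2)$.
\end{lemma}
\begin{proof}
Embed $H$ in the sphere. For a set $S$ of faces, let $\partial S$ be the set of edges with exactly one side in $S$. Every cycle is $\partial S$ for a set $S$ that is unique up to complementation. The function $|\partial S|$ is the cut function of the dual graph, so it is submodular.

Put two faces in the same \emph{class} if no $S$ with $|\partial S|<l$ separates them. The classes are the components of a Gomory--Hu tree~\cite{GH} of the dual after removing its edges of weight less than $l$. So $\partial S\in Z_{l-1}(H)$ exactly when $S$ is a union of classes.

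A set $S$ with $|\partial S|=l$ splits at most one class. Indeed, suppose that it splits $\Psi$ and $\Psi'$. Take $S'$ with $|\partial S'|<l$ that contains $\Psi$ and avoids $\Psi'$. Then $S\cap S'$ splits $\Psi$ and $S\cup S'$ splits $\Psi'$, which contradicts submodularity.

Up to loops and parallel elements, the matroid is thus a direct sum over the classes, and we may consider one class $\Psi$. Let $\mathcal F$ be the family of sets $S\cap\Psi\notin\{\emptyset,\Psi\}$ with $|\partial S|=l$. These sets represent the summand in $\F^\Psi/\spn\Psi$. When counting, we identify a set with its complement.

Two subsets of $\Psi$ \emph{cross} if they cut $\Psi$ into four nonempty parts. If two members of $\mathcal F$ cross, then their union is in $\mathcal F$, by submodularity. Moreover, the corresponding cycles are elementary, since they are not in $Z_{l-1}(H)$. They share a vertex, since two disjoint simple closed curves leave only three regions. So each member of $\mathcal F$ crosses at most $b$ others.

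Take a maximal subfamily of $\mathcal F$ without crossings, and add all singletons. These sets are the bipartitions induced by the edges of a tree with leaf set $\Psi$. The \emph{branches} at an inner node $x$ are the leaf sets of the components left by removing $x$. A union of branches at $x$ crosses no edge of the tree. By maximality, we obtain:
\begin{quote}
$(*)$ If a member of $\mathcal F$ is a union of branches at $x$, then it or its complement is a single branch.
\end{quote}

Suppose that $A\in\mathcal F$ crosses a branch at $x$. Then it crosses every branch that it splits. These branches belong to $\mathcal F$, so there are at most $b$ of them. Add them to $A$ one at a time. Each step gives either $\Psi$ or, by uncrossing, a member of $\mathcal F$. The final set is a union of at least two branches, so by $(*)$ at most one branch avoids $A$. Likewise, at most one branch lies inside $A$. Hence $x$ has degree at most $b+2$.

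Now expand each inner node arbitrarily, so that the tree becomes cubic. If $A$ crosses no branch at $x$, then $A$ or its complement lies in one branch, by $(*)$ when no branch is split. So $A$ crosses none of the new edges created at $x$. It follows that every edge of the cubic tree is crossed by at most $b(b+2)$ members of $\mathcal F$.

Every member of $\mathcal F$ crosses or is induced by some edge of the cubic tree. Attach it as a new leaf to a subdivision of such an edge, and regard the old leaves as extra unit vectors. Consider a part of an edge with bipartition $(\Psi_1,\Psi_2)$. Set aside the at most $b(b+2)+1$ members that cross or equal this bipartition. The other elements on side $i$ lie in the image of $\F^{\Psi_i}$, and these two images meet in dimension at most $1$. So the decomposition has width $O(b^2)$. Deleting the extra unit vectors does not increase it. \qed
\end{proof}

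\begin{theorem}
\label{thm:planar}
When $H$ is planar, \MMCBI is FPT with respect to $d+\Delta+\gamma$. The graphs $G_i$ need not be planar.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bw}, the matroids $M(E_l)$ in the proof of Theorem~\ref{thm:tolink} have branch-width bounded in terms of $\Delta$ and $\gamma$. Taking a minor does not increase branch-width, and adding an element increases it by at most one. So all the queries made by Theorem~\ref{thm:rooted} have branch-width bounded in terms of the parameter. Hlin\v en\'y~\cite{Hli05,Hli06} proved that a monadic second-order property of a represented binary matroid can be decided in FPT time, with the formula and the branch-width as parameters. Having a minor isomorphic to $N$ is such a property~\cite{Hli03}. \qed
\end{proof}

\section{Concluding remarks}
\label{sec:conclu}

Unless $\mathrm{P}=\mathrm{NP}$, a bound $d\ge3$ does not make \MMCBI tractable when either the degree or the ring size is left unrestricted. When both are bounded, the problem is equivalent to rooted minor testing in binary matroids. All of this difficulty lies in a few cycles: taking $W'=0$ in Lemma~\ref{lem:free} needs no oracle and loses at most $\gamma 2^dd\Delta^\gamma$ of them.

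Several questions remain. We do not know an FPT reduction from \Minor to \Rooted, which would give a converse to Theorem~\ref{thm:main}(ii). We have not tried to lower the constant $400$, and it would be useful to know whether the equivalence holds for the ring sizes met in chemistry. Finally, the running time in Theorem~\ref{thm:planar} grows very fast with the parameter, and a direct algorithm on the tree of Lemma~\ref{lem:bw} may do much better.

\begin{thebibliography}{99}

\bibitem{AWWMB} Aboulfath, Y., Watel, D., Weisser, M.-A., Mautor, T., Barth, D.: Maximizing minimum cycle bases intersection. arXiv:2404.17223 (2024)

\bibitem{BGMMW} Barabash, H., Geelen, J., McCarty, R., McFarland, C., Wollan, P.: Finding full immersions is fixed-parameter tractable in labeled tour graphs. arXiv:2611.06776 (2026)

\bibitem{DV} Dinitz, Y., Vainshtein, A.: The connectivity carcass of a vertex subset in a graph and its incremental maintenance. In: STOC 1994, pp. 716--725 (1994)

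\bibitem{Edmonds} Edmonds, J.: Matroid intersection. Ann. Discrete Math. \textbf{4}, 39--49 (1979)

\bibitem{FGLS} Fomin, F.V., Golovach, P.A., Lokshtanov, D., Saurabh, S.: Spanning circuits in regular matroids. arXiv:1607.05516 (2016)

\bibitem{GGW06} Geelen, J., Gerards, B., Whittle, G.: Towards a structure theory for matrices and matroids. In: Proc. International Congress of Mathematicians, vol. III (2006)

\bibitem{GGW09} Geelen, J., Gerards, B., Whittle, G.: Tangles, tree-decompositions and grids in matroids. J. Combin. Theory Ser. B \textbf{99}, 657--667 (2009)

\bibitem{GGW14} Geelen, J., Gerards, B., Whittle, G.: Solving Rota's conjecture. Notices Amer. Math. Soc. \textbf{61}, 736--743 (2014)

\bibitem{GGW26} Geelen, J., Gerards, B., Whittle, G.: Triples in matroid circuits. arXiv:2611.20960 (2026)

\bibitem{GN} Geelen, J., Nelson, P.: Matroids denser than a clique. J. Combin. Theory Ser. B \textbf{114}, 51--69 (2015)

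\bibitem{GH} Gomory, R.E., Hu, T.C.: Multi-terminal network flows. J. SIAM \textbf{9}, 551--570 (1961)

\bibitem{HM} Hartvigsen, D., Mardon, R.: The all-pairs min cut problem and the minimum cycle basis problem on planar graphs. SIAM J. Discrete Math. \textbf{7}, 403--418 (1994)

\bibitem{Hli03} Hlin\v en\'y, P.: On matroid properties definable in the MSO logic. In: MFCS 2003. LNCS, vol. 2747, pp. 470--479 (2003)

\bibitem{Hli05} Hlin\v en\'y, P.: A parametrized algorithm for matroid branch-width. SIAM J. Comput. \textbf{35}, 259--277 (2005)

\bibitem{Hli06} Hlin\v en\'y, P.: Branch-width, parse trees, and monadic second-order logic for matroids. J. Combin. Theory Ser. B \textbf{96}, 325--351 (2006)

\bibitem{Horton} Horton, J.D.: A polynomial-time algorithm to find the shortest cycle basis of a graph. SIAM J. Comput. \textbf{16}, 358--366 (1987)

\bibitem{Karp} Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum (1972)

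\bibitem{Oxley} Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)

\bibitem{RS} Robertson, N., Seymour, P.D.: Graph minors XIII. The disjoint paths problem. J. Combin. Theory Ser. B \textbf{63}, 65--110 (1995)

\bibitem{Sze} Szemer\'edi, E.: On sets of integers containing no four elements in arithmetic progression. Acta Math. Acad. Sci. Hungar. \textbf{20}, 89--104 (1969)

\bibitem{Tutte} Tutte, W.T.: Menger's theorem for matroids. J. Res. Nat. Bur. Standards \textbf{69B}, 49--53 (1965)

\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:layers}, \ref{lem:cube} and~\ref{lem:tutte}}
\label{app}

\begin{proof}[of Lemma~\ref{lem:layers}]
By the greedy algorithm, a cycle basis is minimum exactly when, for every $l$, its cycles of weight at most $l$ form a basis of $Z_l(G)$. This gives necessity. Conversely, $Z_l(G)/Z_{l-1}(G)$ is spanned by the cycles of weight $l$. For each $l$, use such cycles to extend the part of $B$ of weight $l$ to a basis of this quotient. The union of these bases is a minimum cycle basis containing $B$. \qed
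\end{proof}

\begin{proof}[of Lemma~\ref{lem:cube}]
We use induction on $s$, the case $s=0$ being trivial. Let $A\subseteq\F^n$ have density at least $\delta$, with $n$ large enough that $|A|\ge2$. Some $x\ne0$ is the difference of at least $|A|(|A|-1)/2^n\ge\delta^22^{n-1}$ ordered pairs from $A$. So the cosets of $\{0,x\}$ contained in $A$ have density at least $\delta^2/2$ in $\F^n/\spn x$. If $n-1\ge n_0(\delta^2/2,s-1)$, they include an affine subspace of dimension $s-1$. Its preimage has dimension $s$ and lies in $A$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:tutte}]
Let $r_S$ and $r_T$ be the rank functions of $F$ modulo $S$ and modulo $T$, and let $n=\dim(S+T+\spn F)$. The hypothesis says that, for all $Y\subseteq F$,
\[
r_S(Y)+r_T(F\setminus Y)\ge n+\kappa-\dim S-\dim T.
\]
By the matroid intersection theorem~\cite{Edmonds}, the minimum of the left side is the largest size of a set that is independent both modulo $S$ and modulo $T$. Let $Y$ be a largest such set. Then $\spn Y\cap T=0$, and
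\[
\dim\big((S+\spn Y)\cap T\big)\ge\dim S+|Y|+\dim T-n\ge\kappa,
\]
as required. \qed
\end{proof}

\end{document}
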